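# Ordering the Steps of a Pilot Project under Market Uncertainty: When Should the Riskiest Go First?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the order in which a firm should run the steps of a pilot project that it may suspend at any review date. Steps have fixed costs and equal durations. Their outcomes add up and are independent of each other and of the market. The market is arbitrary, subject to a growth condition and to the requirement that late completion be costly, the more so the better the technical outcome. We prove that an order is optimal among all adaptive policies, for every such market and every subset of the steps, if and only if each pair of steps passes an explicit test that does not involve the market. For steps listed by cost, the amounts by which pairs fail the test bound the value lost. For equally costly steps driven by Lévy processes, the test is passed at every step length exactly when the earlier step dominates in Brownian volatility and in both tails of its jump measure. Greater risk in the Rothschild–Stiglitz sense is not enough: among equally costly steps, going riskiest first can come arbitrarily close to the largest loss that any order can incur.

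## 1 Introduction

Before a new product is launched, several of its components usually have to be tested, and the tests can often be run in any order. The order has no effect on the final production cost. It does determine what the firm knows each time it decides whether to continue or to wait for a better market.

Errais and Sadowsky (2005) value such a pilot as a compound perpetual Bermudan option. To justify their Assumption 3d, they argue that a firm free to rearrange independent experiments will begin with those that resolve the most uncertainty. For equally costly Gaussian steps this is Blackwell's (1953) comparison of experiments, since a larger Gaussian shock is a smaller one plus an independent shock. But technical news often comes in jumps, and tests differ in cost. We ask when the steps have a best order that can be fixed without knowing the market or the payoff.

The real options literature generally takes the order as given. This is so in the learning model of Roberts and Weitzman (1981), the time-to-build model of Majd and Pindyck (1987), and the compound option with phase-specific volatilities of Cassimon, Engelen and Yordanov (2011).

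Ordering has been studied without an evolving market. Mitten (1960) ranks pass/fail tests by the ratio of cost to failure probability. Klabjan, Olszewski and Wolinsky (2014) consider an object whose value is a sum of attributes, and solve the sequential problem for two symmetrically distributed attributes. Sanjurjo (2017) gives a partial characterization for many attributes. Chawla, Christou, Harlev and Scully (2024) and Chawla, Christou and Dang (2025) obtain constant-factor guarantees for selecting among several such objects.

Our method borrows from the comparison of experiments. Copying a decision rule from one signal to another by matching quantiles goes back to Lehmann (1988) and Athey and Levin (2018). Whitmeyer and Williams (2024) compare information period by period when payoffs are additively separable over time. In a pilot, waiting also postpones all later information, so we must first put the problem in a form to which these ideas apply.

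We make three contributions, under the assumptions of Section 2.

1. Theorem 1 characterizes the orders that are optimal in every admissible market, for any number of steps, any outcome distributions and any costs. It also bounds the loss of every order that is sorted by cost.
2. Theorem 2 expresses the characterization through volatilities and jump measures, for equally costly Lévy steps considered at all step lengths.
3. Theorem 3 shows that, among equally costly steps, going riskiest first can be as bad as an order can be.

Section 2 presents the model and Section 3 proves the characterization. Section 4 applies it and discusses its limits. Section 5 concludes.

## 2 The Model

### 2.1 General Structure

Funding decisions are made at dates $t=0,1,\dots$, spaced $\Delta T$ apart, with discount factor $\alpha=e^{-r\Delta T}\in(0,1)$. Expectations are taken under a fixed pricing measure. The market is a Markov chain $m_t$ on a measurable space. Its state may include the date and the whole past.

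The pilot has $N$ steps. Step $i$ costs $I_i>0$, paid at its start, and reveals a real outcome $X_i$ one period later. The outcomes are independent of each other and of the market. At each date the firm either waits or starts one remaining step. Waiting forever amounts to abandonment.

Each outcome is added to the technical state $x$, and larger values are better. On completing all steps, the firm receives the value $G(m,x)$ of the commercial stage.

### 2.2 Assumptions on the Commercial Stage

For a measurable function $F(m,x)$, define

$$AF(m,x)=\alpha E_m F(m_1,x),\qquad DF=F-AF.$$

Thus $DF$ is the loss from receiving $F$ one period late.

**Assumption 1: Growth.** There are a function $w(m)\ge1$ and a number $\rho<1$ with $Aw\le\rho w$ and $0\le G\le w$.

**Assumption 2: Cost of Delay.** $DG$ is nonnegative and nondecreasing in $x$.

An *environment* is a market, a discount factor and a payoff satisfying both assumptions. Since $G=\sum_{t\ge0}A^tDG$, the payoff is nondecreasing in $x$. The function $\bar G(m)=\sup_xG(m,x)$ satisfies $A\bar G\le\bar G$ by monotone convergence.

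The main example has revenues $S\ge0$ and costs $K=Me^{-x}$, where $S$ and $M\ge0$ are functions of the market state, and lets the firm postpone the launch:

$$G(m,x)=\sup_\tau E_m\left[e^{-r\tau}\left(S_\tau-M_\tau e^{-x}\right)1_{\{\tau<\infty\}}\right].\tag{1}$$

Here $\tau$ is in calendar time. It ranges over review dates, or over all times if the market is a continuous-time Markov process.

**Proposition 1.** *If the payoff (1) satisfies Assumption 1 and discounted $M$ is a right-continuous supermartingale, then it satisfies Assumption 2.*

**Proof.** $AG$ is the supremum in (1) restricted to $\tau\ge\Delta T$, so $DG\ge0$. For monotonicity we use a standard lattice argument (Topkis, 1978).

Let $x<x'$, and let $H$ and $H'$ be the corresponding discounted launch payoffs, set to zero at infinity. Then $H'-H$ is a nonnegative supermartingale. For stopping times $\sigma\ge0$ and $\tau\ge\Delta T$, optional sampling gives

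$$E[H'_{\sigma\wedge\tau}+H_{\sigma\vee\tau}]=E[H_\sigma+H_\tau+(H'-H)_{\sigma\wedge\tau}]\ge E[H_\sigma+H'_\tau].$$

Taking suprema yields $G(m,x')+AG(m,x)\ge G(m,x)+AG(m,x')$. ■

This covers the lognormal specification of Errais and Sadowsky with fixed funding and a deferrable launch, provided their cost yield $\delta$ is nonnegative. Revenues may be constant or lognormal with yield $\delta_s>0$, and we may take $w=1+S$.

### 2.3 Bellman Equation

We work with measurable functions bounded by a multiple of $w$. On this space $A$ is a contraction for the norm $\sup|F|/w$. Define

$$R_iF(m,x)=-I_i+E\,AF(m,x+X_i),$$

and let $\Psi Q$ be the unique solution of $V=\max\{Q,AV\}$. The operator $R_i$ runs step $i$ now, and $\Psi$ adds the option to wait. Both are monotone. Adding $c\bar G$ to the argument, with $c\ge0$, raises either result by at most $c\bar G$.

When the set $J$ of steps remains and the order is chosen adaptively, the value is

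$$V_\emptyset=G,\qquad V_J=\Psi\max_{i\in J}R_iV_{J\setminus i}.\tag{2}$$

For a fixed list of steps, the value of starting immediately is

$$Q_{i_1\dots i_n}=R_{i_1}\Psi R_{i_2}\cdots\Psi R_{i_n}G.$$

Write $Q_J$ for the list of $J$ in increasing order, and set $V_J^\circ=\Psi Q_J$ and $V^\circ_\emptyset=G$. The order $1,\dots,N$ is *universally optimal* if $V_J^\circ=V_J$ for every subset $J$ and every environment. Only the order is fixed in advance. Timing remains adaptive.

## 3 Solution Approach: Pairwise Interchange

### 3.1 Theoretical Foundation

Write $X_i=q_i(U_i)$, where $q_i$ is the quantile function and the $U_i$ are independent and uniform on $(0,1)$. For two steps with $I_a\le I_b$, let $Z=X_a+X_b$ and $\kappa=I_a/I_b$. Define the *defect*

$$d(a,b)=\sup_{k\in\mathbb R,\ p\in[0,1]}\Big\{P(Z\ge k,\ U_a\le\kappa p)-P(Z\ge k,\ U_b\le p)\Big\}\ \ge 0.\tag{3}$$

We say that $a$ *precedes* $b$, written $a\succeq b$, if $I_a\le I_b$ and $d(a,b)=0$.

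To interpret (3), suppose that a two-step project must reach a target $k$. Running $b$ first and quitting after the worst fraction $p$ of its results saves $pI_a$. Running $a$ first and quitting after the worst fraction $\kappa p$ saves the same amount. Precedence requires that the second rule be no more likely to discard a project that would have met the target.

**Proposition 2.** *Let $I_a\le I_b$, and let $f\ge0$ be bounded and nondecreasing.*

*(i) For all $p\in[0,1]$,*
$$E[f(Z);U_a\le\kappa p]-E[f(Z);U_b\le p]\le d(a,b)\sup f.$$

*(ii) If $a\succeq b$, then*
$$E\big(I_b-E[f(Z)\mid X_a]\big)^+\ge E\big(I_a-E[f(Z)\mid X_b]\big)^+.$$

*(iii) If $0<\eta<d(a,b)$, there are $k$ and $B\ge I_b$ such that, with $\pi_i=P(Z\ge k\mid X_i)$,*
$$E(I_b-B\pi_a)^+\le E(I_a-B\pi_b)^+-B\eta.$$

**Proof.** By (3) and limits, (i) holds for the indicator of any upper set of the real line. Integrating over the level sets of $f$ proves (i).

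Since $E[f(Z)\mid X_i]$ is nondecreasing in $U_i$, for every real $c$ we have

$$E\big(c-E[f(Z)\mid X_i]\big)^+=\max_{0\le u\le1}\big\{cu-E[f(Z);U_i\le u]\big\}.\tag{4}$$

Part (ii) follows from (i), (4) and the identity $I_b\kappa p=I_ap$.

For (iii), choose $k$ and $p$ at which the difference in (3) exceeds $\eta$. The function $\phi(u)=P(Z\ge k,U_a\le u)$ is convex with slopes in $[0,1]$, and $\phi(\kappa p)>0=\phi(0)$. Let $s\in(0,1]$ be its left derivative at $\kappa p$, and put $B=I_b/s$. Then $I_bu-B\phi(u)$ is maximal at $u=\kappa p$, so

$$E(I_b-B\pi_a)^+=I_ap-B\phi(\kappa p)\le I_ap-BP(Z\ge k,U_b\le p)-B\eta.$$

Applying (4) to step $b$ completes the proof. ■

We next show that Assumption 2 passes to earlier stages. Let $\mathcal C$ be the set of functions $F\le\bar G$ for which $DF$ is nonnegative and nondecreasing in $x$.

**Proposition 3.** *Let $F\in\mathcal C$, $h=ADF$ and $W_i=\Psi R_iF-R_iF$. Then $\Psi R_iF\in\mathcal C$, and $W_i$ is nonnegative and nonincreasing in $x$. Moreover,*

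$$W_i(m,x)=\max_\tau E_m\sum_{t<\tau}\alpha^t\big[(1-\alpha)I_i-h(m_t,x+X_i)\big],\tag{5}$$

*where $\tau\le\infty$ ranges over market stopping times. The first date at which $W_i(m_t,x)=0$ is optimal.*

**Proof.** Put $Q=R_iF$. Then $DQ=-(1-\alpha)I_i+Eh(\cdot,x+X_i)$ is nondecreasing in $x$. The equation for $\Psi Q$ gives

$$W_i=(AW_i-DQ)^+,\qquad D\Psi Q=(DQ-AW_i)^+.$$

The first equation is a fixed point equation for a contraction. Iterating it from zero shows that $W_i$ is nonincreasing in $x$. The second equation then shows that $D\Psi Q$ is nonnegative and nondecreasing. Also $\Psi Q\le\Psi\bar G=\bar G$.

Finally, the first equation is the Bellman equation of the stopping problem (5), whose series converges absolutely by Assumption 1. This gives (5) and the optimal stopping time. ■

Formula (5) is additive over dates, which allows us to apply Proposition 2 separately at each date of each market path.

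**Proposition 4.** *If $F\in\mathcal C$ and $I_a\le I_b$, then*

$$R_b\Psi R_aF\le R_a\Psi R_bF+d(a,b)\,\bar G.$$

**Proof.** Substituting $\Psi R_iF=R_iF+W_i$, we find

$$R_b\Psi R_aF-R_a\Psi R_bF=-(1-\alpha)(I_b-I_a)+A\big[EW_a(\cdot,x+X_b)-EW_b(\cdot,x+X_a)\big].$$

It suffices to bound the bracket by $d(a,b)\bar G$.

Fix $m$ and $x$. Let $\tau(u)$ be the first date at which $W_a(m_t,x+q_b(u))=0$. On each market path, $\tau(u)$ is nonincreasing in $u$. Hence $\{u:\tau(u)>t\}$ is an interval with endpoints $0$ and some $p_t$ that depends on the path. Let $E'$ denote expectation over $(U_a,U_b)$ with the path held fixed. By (5) and Fubini's theorem,

$$EW_a(m,x+X_b)=E_m\sum_{t\ge0}\alpha^t\Big\{(1-\alpha)I_ap_t-E'[h(m_t,x+Z);U_b\le p_t]\Big\}.$$

In the other order, after observing $U_a=u$, use the stopping time $\tau(u/\kappa)$ if $u<\kappa$, and stop at once otherwise. Then (5) gives

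$$EW_b(m,x+X_a)\ge E_m\sum_{t\ge0}\alpha^t\Big\{(1-\alpha)I_b\kappa p_t-E'[h(m_t,x+Z);U_a\le\kappa p_t]\Big\}.$$

The cost terms agree, and $h$ is nonnegative and nondecreasing in its second argument. By Proposition 2(i) and monotone convergence, the bracket is at most

$$d(a,b)\lim_{y\to\infty}\sum_{t\ge0}A^th(m,y)=d(a,b)\lim_{y\to\infty}AF(m,y)\le d(a,b)\,\bar G(m).\qquad■$$

### 3.2 The Optimal Order

**Theorem 1.**

*(i) If $I_1\le\dots\le I_N$, then in every environment and for every $J$,*

$$0\le V_J-V_J^\circ\le\bar G\sum_{a,b\in J,\ a<b}d(a,b).\tag{6}$$

*For two steps with $I_a\le I_b$, the supremum of $(V_J-V_J^\circ)/\bar G$ over environments and states is at least $d(a,b)/4$.*

*(ii) The order $1,\dots,N$ is universally optimal if and only if $a\succeq b$ for all $a<b$. The condition remains necessary if only the payoffs of Proposition 1 are allowed.*

**Proof.** *Upper bound.* By Proposition 3, the value of every fixed list belongs to $\mathcal C$. By Proposition 4, replacing adjacent entries $b,a$ of a list by $a,b$, where $a<b$, lowers its $Q$ by at most $d(a,b)\bar G$. Moving $b$ from the front to its sorted position therefore gives

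$$R_bV^\circ_{J\setminus b}\le Q_J+\bar G\sum_{a\in J,\ a<b}d(a,b).$$

Let $d_J$ denote the sum in (6). By induction on $|J|$,

$$R_bV_{J\setminus b}\le R_bV^\circ_{J\setminus b}+d_{J\setminus b}\bar G\le Q_J+d_J\bar G.$$

Maximizing over $b$ and applying $\Psi$ proves (6), and with it sufficiency in (ii).

*Lower bound.* Take $J=\{a,b\}$ and start at date 0 with $x=0$. The market consists of the date and a fair coin revealed at date 1. At date 2 let $G=C$ on heads and $G=(B/\alpha)1_{\{x\ge k\}}$ on tails. Let $G=0$ after date 2 and $G=AG$ before it. Both assumptions hold. If $\alpha C\ge\max(I_a,I_b)$, then

$$Q_{ab}=-I_a+\frac\alpha2(\alpha C-I_b)+\frac\alpha2E(B\pi_a-I_b)^+,$$

and symmetrically for $Q_{ba}$. Since $E\pi_a=E\pi_b$,

$$Q_{ba}-Q_{ab}=(1-\alpha)(I_a-I_b)+\frac\alpha2\Big[E(I_a-B\pi_b)^+-E(I_b-B\pi_a)^+\Big].\tag{7}$$

A later start earns nothing, so the values of the two orders are $Q_{ab}^+$ and $Q_{ba}^+$.

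If $I_a>I_b$, take $B=0$ and $C$ large. Then $b$ first is strictly better.

If $I_a\le I_b$ and $0<\eta<d(a,b)$, take $k$ and $B$ from Proposition 2(iii), and set $C=3B/\alpha^2$. Then $Q_{ab}\ge0$ and $\bar G\le2B$ at date 0. The difference (7) is at least $\alpha B\eta/2-(1-\alpha)(I_b-I_a)$. Letting $\alpha\uparrow1$ and $\eta\uparrow d(a,b)$ proves the rest of (i), and necessity in (ii).

*Payoffs of the form (1).* Fix $\alpha$, $k$ and $B$ that make (7) positive. We reproduce this example with a spread between two launch values, indexing $S$ and $M$ by review dates. Let $M_0=L$.

- On heads, set $M_t=0$ for $t\ge1$ and $S_2=C$.
- On tails, set $\alpha^tM_t=L$ for all $t$, $\alpha^2S_2=Le^{-k}+\alpha B$, and $\alpha^tS_t=Le^{-k}$ for $3\le t\le T$.

All other revenues are zero. Revenues are bounded and $\alpha^tM_t$ is a supermartingale, so Proposition 1 applies.

On tails, completion at dates $3,\dots,T$ is worth $g(Z)=L(e^{-k}-e^{-Z})^+$ in date-0 money. Completion at date 2 is worth $g(Z)+f_L(Z)$, where

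$$f_L(z)=\big(L(e^{-k}-e^{-z})+\alpha B\big)^+-g(z).$$

Having run $a$ at date 0, the firm does best to run $b$ at date 1, at date $T-1$, or never. Its expected continuation value on tails, in date-0 money, is therefore within $\alpha^{T-1}I_b$ of

$$Eg(Z)+E\big(E[f_L(Z)\mid X_a]-\alpha I_b\big)^+.$$

The first term is the same for both orders. Also $0\le f_L\le\alpha B$, and $f_L\to\alpha B1_{[k,\infty)}$ as $L\to\infty$. Thus $Q_{ba}-Q_{ab}$ tends to (7) as $L,T\to\infty$. Fix $L$ and $T$ that make it positive. Finally, take $C$ so large that starting at date 0 is optimal in both orders. This is possible because a later start forfeits $C$, and it leaves the difference unchanged. ■

Adding a constant to an outcome does not change (3). The expected cost reduction delivered by a step therefore plays no role in precedence.

## 4 Explicit Criteria and Economic Analysis

### 4.1 Equally Costly Steps

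With equal costs, precedence depends only on the outcome laws, and we write $X\succeq Y$. For independent $X$ and $Y$, Proposition 2 and (4) show that it is equivalent to

$$E\big(c-E[f(X+Y)\mid X]\big)^+\ge E\big(c-E[f(X+Y)\mid Y]\big)^+\tag{8}$$

for all real $c$ and all bounded nondecreasing $f$. Continuous $f$ suffice, since they approximate $1_{[k,\infty)}$ boundedly and pointwise. As the two conditional expectations have equal means, $(c-\cdot)^+$ may be replaced by $(\cdot-c)^+$. In particular, precedence survives multiplication of both variables by the same nonzero constant.

The following elementary properties will serve as tools.

**Proposition 5.**

*(i) If $q_X-q_Y$ is nondecreasing, then $X\succeq Y$. In particular, $s\zeta\succeq s'\zeta$ for any random variable $\zeta$ and $s\ge s'\ge0$.*

*(ii) If $X_1\succeq Y_1$ and $X_2\succeq Y_2$, all four independent, then $X_1+X_2\succeq Y_1+Y_2$.*

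*(iii) Precedence is preserved by limits in law.*

*(iv) If $X\succeq Y$ and $Ee^{-X},Ee^{-Y}<\infty$, then $e^{-X}/Ee^{-X}$ dominates $e^{-Y}/Ee^{-Y}$ in the convex order.*

**Proof.** (i) The difference in (3) is the integral over $u\le p<v$ of

$$1_{\{q_X(u)+q_Y(v)\ge k\}}-1_{\{q_X(v)+q_Y(u)\ge k\}},$$

which is nonpositive.

(ii) Let $\Gamma(\cdot)=E(c-E[f(X_1+X_2+Y_1+Y_2)\mid\cdot\,])^+$. Fixing $Y_2=y$ and applying (8) to $z\mapsto Ef(z+y+X_2)$ gives $\Gamma(Y_1,Y_2)\le\Gamma(X_1,Y_2)$. Fixing $X_1$ gives $\Gamma(X_1,Y_2)\le\Gamma(X_1,X_2)$ in the same way. The first and last conditional expectations depend only on $Y_1+Y_2$ and $X_1+X_2$, respectively.

(iii) A bounded, continuous, monotone $f$ is uniformly continuous. Hence $Ef(\cdot+Y_n)\to Ef(\cdot+Y)$ uniformly when $Y_n\to Y$ in law, and likewise for $X_n$. Both sides of (8) converge.

(iv) Apply (8) to $f(z)=-\min(e^{-z},n)$ and let $n\to\infty$. ■

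The hypothesis in (i) is the dispersive order (Shaked and Shanthikumar, 2007). The conclusion in (iv) is greater risk in the sense of Rothschild and Stiglitz (1970). So when equally costly steps have integrable cost multipliers, a universally optimal order, if there is one, runs the riskiest first.

### 4.2 Diffusions and Jumps

Suppose that the outcome of step $i$ is the increment over $\Delta T$ of a Lévy process $Y^i$, with Brownian volatility $\sigma_i$ and Lévy measure $\nu_i$.

**Theorem 2.** *For equally costly steps, the following are equivalent.*

*(i) $Y^a_t\succeq Y^b_t$ for every step length $t>0$.*

*(ii) $Y^a_t\succeq Y^b_t$ along some sequence $t\downarrow0$.*

*(iii) $\sigma_a\ge\sigma_b$ and, for every $z>0$,*
$$\nu_a[z,\infty)\ge\nu_b[z,\infty),\qquad \nu_a(-\infty,-z]\ge\nu_b(-\infty,-z].$$

**Proof.** Clearly (i) implies (ii).

*(ii) implies (iii).* We use two standard facts about a Lévy process as $t\downarrow0$:

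- $Y_t/\sqrt t\to N(0,\sigma^2)$ in law. This follows from the quadratic asymptotics of the characteristic exponent (Bertoin, 1996, Proposition I.2).
- $t^{-1}E\psi(Y_t)\to\int\psi\,d\nu$ for bounded continuous $\psi$ vanishing near zero (Sato, 1999, Corollary 8.9).

The first fact and Proposition 5(iii) give $N(0,\sigma_a^2)\succeq N(0,\sigma_b^2)$. Comparing variances in Proposition 5(iv) yields $\sigma_a\ge\sigma_b$.

Now let $f:\mathbb R\to[0,1]$ be continuous, nondecreasing and zero on $(-\infty,z/2]$. Fix $0<\varepsilon<1/2$. For small $t$, both functions $Ef(\cdot+Y^i_t)$ are uniformly within $\varepsilon$ of $f$. Inequality (8), in its $(\cdot-c)^+$ form with $c=1/2$, then gives

$$E\big(f(Y^a_t)-\tfrac12+\varepsilon\big)^+\ge E\big(f(Y^b_t)-\tfrac12-\varepsilon\big)^+.$$

Divide by $t$ and use the second fact. Letting $\varepsilon\downarrow0$ and then $f\downarrow1_{[z,\infty)}$ proves the inequality for upper tails. Changing signs proves it for lower tails.

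*(iii) implies (i).* For $u>0$, define

$$j_i^+(u)=\sup\{z>0:\nu_i[z,\infty)>u\},$$

with $\sup\emptyset=0$. Define $j_i^-$ likewise from the lower tail. These functions are nonincreasing, and $j_a^\pm\ge j_b^\pm$. Apart from mass at zero, $j_i^+$ and $-j_i^-$ carry Lebesgue measure to the two halves of $\nu_i$.

Let $\Pi^+$ and $\Pi^-$ be Poisson point processes of rate $t$ on $(0,\infty)$, and let $\zeta\sim N(0,t)$, all independent. By dominated convergence in the Lévy–Khintchine formula, there are constants $c_{i,n}$ such that

$$c_{i,n}+\sigma_i\zeta+\sum_{u\in\Pi^+,\,u\le n}j_i^+(u)-\sum_{u\in\Pi^-,\,u\le n}j_i^-(u)\tag{9}$$

converges in law to $Y^i_t$ as $n\to\infty$.

Replace $j_i^\pm(u)$ by $j_i^\pm(\lceil lu\rceil/l)$. Up to its constant, (9) becomes a finite linear combination of independent variables: $\zeta$, Poisson counts and negated Poisson counts. The coefficients are nonnegative, and each is at least as large for $a$ as for $b$. Precedence follows from Proposition 5(i) and (ii).

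These combinations converge almost surely to (9) as $l\to\infty$, because a monotone function has only countably many discontinuities. Two applications of Proposition 5(iii) complete the proof. ■

Thus, if the order must be right at every review frequency, no amount of Brownian volatility compensates for a thinner jump tail. When (iii) holds, the result also covers interruptible tasks of different lengths with the same cost per period. Each period counts as a step, and Theorem 1 says to finish the tasks one after another, whatever their lengths.

For Gaussian steps we can also treat unequal costs.

**Proposition 6.** *If $X_a$ and $X_b$ are normal with variances $v_a,v_b>0$, then $a\succeq b$ if and only if $I_a\le I_b$ and $v_a\ge v_b$.*

**Proof.** Sufficiency follows from Proposition 5(i) and $\kappa p\le p$.

For necessity, center both outcomes and apply Proposition 2(ii) to $f=2I_b1_{[k,\infty)}$. The left side is at most $I_bP(X_a<k)$. Choose $c$ with $P(X_a\ge c)=I_a/(4I_b)$. The right side is then at least $(I_a/2)P(X_b\le k-c)$. If $v_a<v_b$, the inequality fails as $k\to-\infty$. ■

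Consequently, no index that trades variance against cost, such as variance per dollar, is valid in all environments.

### 4.3 How Badly Can Riskiest First Do?

**Theorem 3.** *Let $N\ge2$ steps each cost $I$. In every environment, every fixed order loses at most $(\alpha+\dots+\alpha^{N-1})I$ relative to (2). For each $N$ and $\alpha$, this bound is approached by pilots run in strictly decreasing convex order of their mean-one cost multipliers, with payoff (1) and a constant market.*

**Proof.** Let $\hat G_J=A^{|J|}EG(\cdot,x+\sum_{i\in J}X_i)$. Since $A\hat G_J\le\hat G_J$, induction gives $V_J\le\hat G_J$ and $R_iV_{J\setminus i}\le\hat G_J-I$. Running all $N$ steps without pause, in any order, earns $\hat G_{\{1,\dots,N\}}-(1+\alpha+\dots+\alpha^{N-1})I$. The bound follows because $\Psi(Q+c)\le\Psi Q+c$ for constants $c\ge0$.

For the second claim, let the multiplier $e^{-X_i}$ equal $1/2$ with probability $p_i$, which we call a success. Otherwise let it equal $\frac12+\frac1{2(1-p_i)}>1$. Its mean is one. Its lower value is fixed and its upper value increases with $p_i$, so a larger $p_i$ makes it strictly riskier.

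Take $S$ constant, $M=2^{N-1}S$ and $x=0$. The launch is worth $S/2$ if all steps succeed, and zero otherwise. Given the $p_i$, choose $S$ so large that in every order the firm continues until its first failure. The value of the order $i_1,\dots,i_N$ is

$$\alpha^N\frac S2\prod_{i}p_i-I\sum_{n=0}^{N-1}\alpha^n\,p_{i_1}\cdots p_{i_n}.$$

Let $p_1>\dots>p_{N-1}$ tend to one and let $p_N$ tend to zero. The sum tends to $1+\alpha+\dots+\alpha^{N-1}$ for the riskiest-first order, and to $1$ when step $N$ goes first. ■

Table 1 shows a two-step case. It uses the values $S=100$, $I=5$, $r=0.05$ and $\Delta T=0.5$ of Errais and Sadowsky, with constant $M=200$. Starting with the riskier step makes a viable project worthless.

**Table 1: Value of the pilot under the two orders**

| First step | Cost multiplier | Standard deviation | Value of starting | Option value |
|---|---|---|---|---|
| Riskier | 0.5 with probability 0.9, otherwise 5.5 | 1.50 | −0.83 | 0 |
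| Safer | 0.5 with probability 0.2, otherwise 1.125 | 0.25 | 2.59 | 2.59 |

The rule can also fail for Gaussian steps if funding affects volatility, as it may in the general model of Errais and Sadowsky. Take a constant market, mean-one lognormal multipliers and two funding levels $\underline I<\overline I$. Step $b$ has log variance $v>0$ at both levels. Step $a$ has log variance $v$ at the lower level and $v'>v$ at the higher one.

Let $P_v(K)$ be the expected value of $(S-K\xi)^+$ for a multiplier $\xi$ of log variance $v$. With only $b$ left, the project is worth $(\alpha P_v(K)-\underline I)^+$. With only $a$ left, it is worth the larger of this and $\alpha P_{v'}(K)-\overline I$. For large $S$, the latter is strictly larger near $K=S$. Hence, at low initial funding, starting with $b$ is strictly better than starting with $a$ for every $K>0$.

As $K\to0$, the value of starting with $b$ tends to $\alpha^2S-(1+\alpha)\underline I>0$. Starting with $a$ at high funding is worth at most $\alpha^2S-\overline I-\alpha\underline I$. For small $K$, the step that can resolve more uncertainty should therefore go last.

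### 4.4 Outside Options and Optional Testing

Precedence also applies to the attribute search models mentioned in the introduction. Remove the market and discounting. Let the outcomes be integrable with mean zero, let $x$ be the current expected value of the project, and let $y$ be an outside option. Set

$$V_\emptyset(x)=\max(x,y),\qquad V_J(x)=\max\Big\{s(x),\ \max_{i\in J}\big[-I_i+EV_{J\setminus i}(x+X_i)\big]\Big\}.$$

Testing is compulsory before adoption if $s(x)=y$, and optional if $s(x)=\max(x,y)$.

**Proposition 7.** *Suppose that $a\succeq b$ for all $a<b$. If testing is optional, suppose also that costs are equal. Then $i=\min J$ attains the inner maximum for all $x$, $y$ and nonempty $J$.*

**Proof.** By translation, take $y=0$. Let $a=\min J$, $b\in J\setminus a$ and $f(z)=V_{J\setminus\{a,b\}}(x+z)$. This function is nonnegative, nondecreasing and 1-Lipschitz. By induction on $|J|$, a firm that starts with $b$ may take $a$ as its next test. It suffices to show that the reverse order does at least as well.

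With compulsory testing, the order $a,b$ is worth

$$Ef(Z)-I_a-I_b+E\big(I_b-E[f(Z)\mid X_a]\big)^+.$$

Proposition 2(ii), extended by truncation, gives the result.

With optional testing, rejecting, testing and adopting after $b$ have conditional values $0$, $E[f(Z)\mid X_b]-I$ and $E[x+Z\mid X_b]$. Their successive differences are nondecreasing in $X_b$. An optimal rule therefore has cutoffs $p\le p'$ and earns

$$-I+E[f(Z)-I;\,U_b>p]+E[x+Z-f(Z)+I;\,U_b>p'].$$

Both integrands are nondecreasing in $Z$. When $\kappa=1$ and the defect is zero, Proposition 2(i) extends to such integrable functions by adding constants and truncating. Passing to complements, we see that replacing $U_b$ by $U_a$ lowers neither expectation. ■

The optional case gives the optimal order in the problem of Klabjan, Olszewski and Wolinsky for any number of equally costly attributes ranked by $\succeq$, without symmetry. In both cases the order does not depend on $y$. This is Whittle's (1980) condition: local choices that are optimal against every outside option remain optimal when selecting among independent projects. Chawla et al. (2024) give the undiscounted version for finite state spaces.

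## 5 Conclusions

For independent additive steps with fixed costs and equal durations, and under Assumptions 1 and 2, the existence of a universally optimal order is a question about pairs. Each earlier step must cost no more than each later one and, for equal savings, must be no more likely to discard a successful project. When this holds, market news affects only the timing of the steps. With equal costs and integrable cost multipliers, such an order puts the riskiest step first, but a ranking by risk alone gives no guarantee.

We have not treated dependent outcomes, indivisible steps of unequal duration, or payoffs that violate Assumption 2, as may happen when the launch cannot be postponed. Section 4.3 shows that variable funding can reverse the order. Finding the right criterion in that setting remains open.
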